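# Ensemble estimation of multivariate $f$-divergence from corrupted samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $f$-divergence between two sufficiently smooth densities can be estimated with mean squared error $O(1/T)$ from $T$ correct samples of each. We determine the minimax rate, up to constants, when an unknown fraction $\epsilon$ of the samples is corrupted. For $s$-Hölder densities bounded away from zero on the $d$-dimensional cube, the minimax root mean squared error is
$$
T^{-1/2}+T^{-\frac{4s}{4s+d}}+\epsilon+\Big(\frac{\epsilon}{\ell T}\Big)^{\frac{2s}{2s+d}} .
$$
Here $\ell=1$ if the corruption is chosen after seeing the data, and $\ell=\log T$ in Huber's model. In particular, the parametric rate survives $O(\sqrt T)$ arbitrary replacements whenever $s\ge d/4$. In that range our estimator has sub-Gaussian deviations, and for $s>d/4$ and $\epsilon=o(T^{-1/2})$ it is asymptotically efficient.

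## I. Introduction

An $f$-divergence compares two distributions by averaging a function of their likelihood ratio [1]. Examples are the Kullback–Leibler (KL), Hellinger and $\chi^2$ divergences, and the integral that defines the Rényi divergence. Estimates of these quantities are used in two-sample testing, feature selection and bounds on classification error. In such applications some records may be mislabeled, duplicated or planted.

We study estimation from $T$ samples of each of two unknown $d$-dimensional densities. Moon and Hero [2] proved that a weighted ensemble of $k$-nearest neighbor plug-in estimators has mean squared error (MSE) $O(1/T)$ when the densities have $d$ bounded derivatives. Their guarantee is for uncorrupted data. They take $k$ of order $\sqrt T$, and $k+1$ nearly coincident points can make a KL plug-in estimate arbitrarily large. We prove the $O(1/T)$ bound with smoothness $d/4$ and with $O(\sqrt T)$ samples replaced by an adversary. We also find the optimal rate for every smoothness and every corruption level.

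### A. Related Work

For correct samples, the smoothness required in [2] was lowered to about $d/2$ by kernel ensembles [3] and by influence function corrections [4]. Berrett and Samworth [5] proved efficiency of weighted nearest neighbor estimators, allowing unbounded supports. Nguyen et al. [6] and Holzmann and Meister [7] require smoothness above $d/2$ of the likelihood ratio alone. Singh and Póczos [8] proved exponential concentration for a plug-in estimator that has the parametric rate when $s\ge d$.

Krishnamurthy et al. [9] reached $s>d/4$ for Rényi and Tsallis divergences. Below $d/4$ they obtained the upper bound $T^{-3s/(2s+d)}$ and the lower bound $T^{-4s/(4s+d)}$. The latter is the classical rate for functionals of one density [10], [12]. We use the Taylor expansions and projection estimators of [10]–[12], and claim no novelty for the exponent at $\epsilon=0$. These works do not treat corrupted samples.

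Huber's model [13] was studied in nonparametric problems by Chen et al. [14] and by Liu and Gao [15]. The results closest to ours concern testing. Acharya et al. [16] studied discrete identity testing under adversarial replacement, and our adversarial lower bound uses their coupling method. Canonne et al. [17] determined the complexity of tolerant testing up to a logarithm; see also Kania et al. [18]. A separation between oblivious and adaptive corruption was proved for Gaussian mean testing in [19]. The gain of a logarithm through approximation in a Poisson mean comes from discrete functional estimation [20], [21], as do lower bounds by size-biased moment matching. To our knowledge, the minimax rate of divergence estimation was not known in either corruption model.

We prove three results. First, a single estimator attains the minimax rate under adversarial replacement for all $\epsilon$. Its new ingredient is a filter that deletes crowded cells and reweights the other points so that the resulting bias cancels to high order. Second, a different choice of weights improves the rate by a power of $\log T$ under oblivious corruption, and this gain is optimal. Third, for $s\ge d/4$ the error is $O(\sqrt{t/T}+\epsilon)$ with probability $1-e^{-t}$ for all $t\geq1$. Even at $\epsilon=0$, this lowers the smoothness required in [8] from $d$ to $d/4$.

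### B. Organization and Notation

Section II gives a rule for combining an ensemble when the corruption level is unknown. Section III constructs the divergence estimator and states the upper bounds. Section IV states the lower bounds, and Section V concludes. The remaining proofs are in the appendices.

Put $\sigma=s/d$. The partition $\mathcal D_j$ of $[0,1]^d$ consists of $k_j=2^{dj}$ dyadic cubes, and $\delta_j=k_j^{-\sigma}$. A function is identified with the measure having that density. For a pair $\mu=(\mu_1,\mu_2)$ of signed measures, $|\mu|$ is the sum of their variation measures. For a random variable, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

Positive constants $c,C$ may change from line to line. They depend only on $s,d,g$ and the bounds in $(\mathcal A.1)$–$(\mathcal A.2)$ below. The sample size $T$ exceeds a constant of the same kind.

## II. Clipped ensemble estimation

Let $\hat E_j$, $j_1\le j\le J$, be estimators of a number $E$. In our application, larger $j$ gives smaller bias and greater sensitivity to corruption. Consider two conditions.

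- $\mathcal C.1$: $|\hat E_j-E|\le\beta_j+\eta_j$, where $\beta_j\ge0$ is known and $\eta_j\ge0$ is random.
- $\mathcal C.2$: $\|\eta_j\|_2\le v_j$, where $v_j$ need not be known.

Write $[x]_a$ for the nearest point to $x$ in $[-a,a]$, and define
$$
\hat E=\hat E_{j_1}+\sum_{j=j_1+1}^{J}\big[\hat E_j-\hat E_{j-1}\big]_{\beta_j+\beta_{j-1}}. \tag{1}
$$
This is a variant of Lepski's method [22], which was applied to unknown contamination levels in [15].

**Theorem 1.** *Under $\mathcal C.1$ and $\mathcal C.2$, for every $i\in\{j_1,\dots,J\}$,*
$$
\|\hat E-E\|_2\le 2\sum_{j\le i}v_j+2\sum_{j\ge i}\beta_j .
$$

*Proof.* Clipping changes the $j$th increment by at most $\eta_j+\eta_{j-1}$. The clipped increment has size at most $\beta_j+\beta_{j-1}$. Use the first bound for $j\le i$ and the second for $j>i$. The unclipped terms sum to $\hat E_i$, whose error is at most $\beta_i+\eta_i$. Minkowski's inequality finishes the proof. ∎

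## III. Application to divergence estimation

Let $P_1,P_2$ have densities $f=(f_1,f_2)$ on $[0,1]^d$, and let $L=f_1/f_2$. The target is
$$
G=\int g(L)f_2=\int\varphi(f),\qquad \varphi(y_1,y_2)=y_2\,g(y_1/y_2).
$$
Fix $s>0$, $H>1$ and $0<c_-<1<c_+$, and put $p=\lceil s\rceil-1$. We assume the following.

- $(\mathcal A.0)$: The correct samples $Y_1,\dots,Y_T\sim P_1$ and $X_1,\dots,X_T\sim P_2$ are independent. We take $T$ even, discarding one pair if necessary.
- $(\mathcal A.1)$: $c_-\le f_a\le c_+$ for $a=1,2$.
- $(\mathcal A.2)$: The partial derivatives of $f_a$ of order at most $p$ are bounded by $H$. Those of order $p$ are $(s-p)$-Hölder with constant $H$.
- $(\mathcal A.3)$: On $[c_-/c_+,c_+/c_-]$, the derivative $g''$ is Lipschitz. If $s<d/4$, then $g'''$ is also Lipschitz there.

We extend $g$ to $(0,\infty)$ by its Taylor polynomials at the endpoints. The smoothness and boundedness hypotheses of the ensemble result in [2] imply $(\mathcal A.1)$–$(\mathcal A.3)$ with $s=d$.

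For $\epsilon\in[0,1]$ we consider two models.

- **Adversarial model.** After seeing both samples, an adversary replaces at most $\epsilon T$ points of each by arbitrary points of the cube.
- **Oblivious model.** The independent samples are drawn from arbitrary laws $P_1',P_2'$ on the cube with $\mathrm{TV}(P_a',P_a)\le\epsilon$. *Huber's model* is the case $P_a'=(1-\epsilon)P_a+\epsilon R_a$, with $R_a$ arbitrary.

The rates will be expressed through
$$
r_\ell(T,\epsilon)=T^{-1/2}+T^{-\frac{4s}{4s+d}}+\epsilon+\Big(\frac{\epsilon}{\ell T}\Big)^{\frac{2s}{2s+d}}. \tag{2}
$$

**Batches.** Split each sample into halves and put $b=T/12$. A batch takes the next $\mathrm{Poisson}(b)$ points from each sample, with all lengths independent. Take one batch $\mathcal N^0$ from the first halves and three batches $\mathcal N^1,\mathcal N^2,\mathcal N^3$ from the second halves. Each batch is a pair of counting measures.

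If the batches do not fit, the estimate is $0$. This event adds at most $Ce^{-cT}$ to the MSE. In moment calculations we may therefore let each half continue indefinitely and independently. In the oblivious model, the $\mathcal N_a^i$ are then independent Poisson processes with intensities $bP_a'$.

**Pilot.** For $I\in\mathcal D_j$, let $\{\psi_{I,\alpha}\}$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform law on $I$. Define
$$
\Pi_j\mu=k_j\sum_\alpha\psi_{I,\alpha}\int_I\psi_{I,\alpha}\,d\mu\quad\text{on } I .
$$
We have $|\psi_{I,\alpha}|\le C$ and, by Taylor's theorem, $\sup|f-\Pi_jf|\le C\delta_j$.

Let $j_0$ be the largest level with $k_{j_0}^{1+2\sigma}\le T$. Put $K_0=k_{j_0}$ and $\Delta=\delta_{j_0}$, so that $K_0/T\asymp\Delta^2$. On each $Q\in\mathcal D_{j_0}$, consider the convex set of polynomial pairs of degree at most $p$ with values in $[c_-/2,2c_+]^2$. The pilot $h=(h_1,h_2)$ is the $L^2(Q)$ projection of $\Pi_{j_0}\mathcal N^0/b$ onto this set.

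For the analysis, put $e=f-h$, and let $\zeta$ equal $\zeta_Q=\Delta+\sup_Q|e|$ on $Q$. Thus $\Delta\le\zeta\le C$. We write $\mathbb E_h$ and $\mathbb V_h$ for the mean and variance given $h$.

**Filters.** A filter is specified by a number $\ell\geq 1$ and an entire function $F$:
$$
\text{hard: }\ \ell=1,\ F\equiv1;\qquad\qquad
\text{soft: }\ \ell=c_*\log T,\ F(z)=\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^{8}.
$$
The small constant $c_*$ is fixed in Appendix B. For $\tau\in[0,1/\ell]$, let $p_\tau$ be the cubic Taylor polynomial at $\tau$ of $\lambda\mapsto e^\lambda/F(\ell\lambda)$. The weights are
$$
w_\tau(n)=\frac{d^n}{d\lambda^n}\big\{F(\ell\lambda)p_\tau(\lambda)\big\}\Big|_{\lambda=0},\qquad n\ge0. \tag{3}
$$
For the hard filter, $w_\tau(n)=e^\tau\sum_{i=0}^{3-n}(-\tau)^i/i!$ when $n\le3$, and $w_\tau(n)=0$ otherwise.

Let $j_1$ be the smallest level with $k_{j_1}\ge2c_+\ell T$, and put $K_1=k_{j_1}$. For $j\ge j_0$ and $i=1,2,3$, define a pair of signed measures $\nu_j^i$ as follows. On each $I\in\mathcal D_{\max(j,j_1)}$,
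$$
\nu^i_{j,a}=\frac1b\,w_\tau\big(\mathcal N^i_a(I)-1\big)\,\mathcal N^i_a,\qquad \tau=b\int_Ih_a\le\frac1\ell .
$$
An empty cell contributes zero. Each point is thus weighted according to the number of other points in its cell. Put $\hat e^{\,i}_j=\nu_j^i-h$.

**Base estimators.** Define
$$
\begin{aligned}
U^{(1)}&=\frac2T\sum_{t>T/2}\big\{\partial_1\varphi(h(Y_t))+\partial_2\varphi(h(X_t))\big\},\\
U_j^{(2)}(\mu^1,\mu^2)&=\int\nabla^2\varphi(h)\big[\Pi_j\mu^1,\ 2\,d\mu^2-\Pi_j\mu^2\,dx\big],\\
U_j^{(3)}(\mu^1,\mu^2,\mu^3)&=\int\nabla^3\varphi(h)\big[\Pi_j\mu^1,\Pi_j\mu^2,\ 3\,d\mu^3-2\,\Pi_j\mu^3\,dx\big].
\end{aligned}
$$
All statistics are computed from the observed points. The quadratic form follows Laurent [11]. With $j'=\max\{j_1,\lceil(j+j_0)/2\rceil\}$, set
$$
\hat G_j=U^{(1)}+\tfrac12U^{(2)}_j(\hat e^{\,1}_j,\hat e^{\,2}_j)+\tfrac16U^{(3)}_{j'}(\hat e^{\,1}_{j'},\hat e^{\,2}_{j'},\hat e^{\,3}_{j'}). \tag{4}
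$$
Let $J$ be the largest level with $k_J^{1+4\sigma}\le T^2$. Then $J\ge j_0$ and
$$
\delta_J^2\asymp\sqrt{k_J}/T\asymp T^{-4s/(4s+d)}.
$$
If $s<d/4$, we use the levels $j_1\le j\le J$. If $s\ge d/4$, we use only $j=J$, take the hard filter, and omit the cubic term.

### A. Analysis of mean squared error

**Theorem 2.** *Let $s<d/4$ and $j_1\le j\le J$. In the oblivious model, with either filter,*
$$
|\mathbb E_h\hat G_j-G|\le C_0\Big(\delta_j^2+\int\zeta^4+\frac{\epsilon k_j}{K_1}\Big),\qquad
\Big\|\int\zeta^4\Big\|_2\le C(\Delta^4+\epsilon),
$$
*where $C_0$ depends only on $s,d,H,c_\pm$ and $g$.*

**Theorem 3.** *Under the conditions of Theorem 2,*
$$
\big(\mathbb V_h\hat G_j\big)^{1/2}\le C\Big(\frac{\sqrt{k_j}}T+\frac{\epsilon k_j}{K_1}+\frac{\delta_J^2}{\log T}\Big).
$$

An adversary destroys independence, so we also need a deterministic bound. For a data set with $n(Q)$ of its $2T$ points in $Q$, put
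$$
B=1+\max_{Q\in\mathcal D_{j_0}}K_0\,n(Q)/T .
$$

**Theorem 4.** *Use the hard filter and start from any data set whose batches fit. Make at most $m$ insertions or deletions in the batches, and at most $m$ replacements in the sum $U^{(1)}$. At every level in use, $\hat G_j$ changes by at most*
$$
CB\,\frac mT\max\Big\{1,\frac{k_j}T\Big\},
$$
*where $B$ is computed from the original data.*

### B. Clipped ensemble divergence estimator

If $s<d/4$, combine the $\hat G_j$ by (1) with $\beta_j=C_0\delta_j^2$. If $s\ge d/4$, take $\hat G_J$. Repeat the construction with the halves exchanged, and let $\hat G$ be the average of the two results. No step uses $\epsilon$.

**Theorem 5.** *Under $(\mathcal A.0)$–$(\mathcal A.3)$, the following hold uniformly over the densities, the corruptions and $\epsilon\in[0,1]$.*

*(a) In the adversarial model, the hard filter gives $\|\hat G-G\|_2\le C\,r_1(T,\epsilon)$.*

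*(b) In the oblivious model, $\|\hat G-G\|_2\le C\,r_{\log T}(T,\epsilon)$, where the soft filter is used if $s<d/4$.*

*(c) If $s\ge d/4$, then in the adversarial model, for every $t\ge1$,*
$$
\Pr\big\{|\hat G-G|>C\big(\sqrt{t/T}+\epsilon\big)\big\}\le e^{-t}.
$$

*(d) If $s>d/4$, then in the adversarial model*
$$
\Big\|\hat G-G-\frac1T\sum_{t=1}^T\Psi_t\Big\|_2\le C\epsilon+o(T^{-1/2}),
$$
*where $\Psi_t=g'(L(Y_t))+g(L(X_t))-L(X_t)g'(L(X_t))-G$ is computed from the correct samples.*

The $\Psi_t$ are i.i.d., centered and bounded. If $\epsilon=o(T^{-1/2})$, part (d) therefore makes $\sqrt T(\hat G-G)$ asymptotically normal with variance $\mathbb E\Psi_1^2$. This is the efficient variance identified in [5].

### C. Proofs of Theorems 2–5

The proofs rest on two properties of the weights (3). The mean weight of a correct point differs from one only by the fourth power of the pilot error. At the same time, the mean filtered measure has mass $O(1/(\ell T))$ in each cell of the filter, however much corruption is placed there. For the hard filter, this mass bound holds for every data set. These properties limit the effect of corruption on the multilinear terms in (4). Appendices A–D give the details.

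## IV. Optimality of the rates

**Theorem 6.** *Assume also that $g''(1)\ne0$. Every estimator, even one that knows $\epsilon$, has worst-case root MSE at least $c\,r_1(T,\epsilon)$ in the adversarial model and at least $c\,r_{\log T}(T,\epsilon)$ in Huber's model.*

The condition on $g$ holds for all the divergences named in Section I. By Theorems 5 and 6, the MSE can be $O(1/T)$ if and only if $s\ge d/4$ and $\epsilon=O(T^{-1/2})$.

For $s<d/4$ there are three regimes, with $\ell=1$ or $\ell=\log T$ according to the model.

| Corruption level | Minimax root MSE |
|---|---|
| $\epsilon\le\ell\,T^{-d/(4s+d)}$ | $T^{-4s/(4s+d)}$ |
| $\ell\,T^{-d/(4s+d)}\le\epsilon\le(\ell T)^{-2s/d}$ | $(\epsilon/(\ell T))^{2s/(2s+d)}$ |
| $\epsilon\ge(\ell T)^{-2s/d}$ | $\epsilon$ |

For example, take Lipschitz densities in dimension $8$ and $\epsilon=T^{-1/2}$. The rate without corruption is $T^{-1/3}$. It becomes $T^{-3/10}$ in the adversarial model and $T^{-3/10}(\log T)^{-1/5}$ in Huber's model. Both are polynomially larger than the uncorrupted rate plus $\epsilon$.

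## V. Conclusion

We extended the parametric guarantee of [2] to the full range of smoothness and corruption in which it can hold, and found the minimax rates outside that range. The estimators adapt to the corruption level, but they use the support and the parameters of the density class. For $s<d/4$ the two models are handled by different filters, and we do not know whether one estimator can attain both rates.

## Appendix A: Proof of Theorem 2

Let $\xi=|P_1'-P_1|+|P_2'-P_2|$, a measure of mass at most $4\epsilon$. We begin with the weights.

**Lemma 7.** *Let $N\sim\mathrm{Poisson}(\lambda)$ and $\tau\in[0,1/\ell]$. Put $W(\lambda)=\mathbb E\,w_\tau(N)$ and $V(\lambda)=\mathbb E[N^2w_\tau(N-1)^2]$. For either filter and all $\lambda\ge0$, with absolute constants and $\Theta=Ce^{C\ell}$,*
$$
|W(\lambda)|\le\frac C{1+\ell\lambda},\qquad |W(\lambda)-1|\le C\min\{1,(\ell|\lambda-\tau|)^4\}, \tag{5}
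$$
$$
V(\lambda)\le\Theta\min\{1,\lambda\},\qquad V(\lambda)\le C\lambda e^{C\ell^2\lambda}. \tag{6}
$$

*Proof.* By (3), $W(\lambda)=e^{-\lambda}F(\ell\lambda)p_\tau(\lambda)$. Put $z=\ell\lambda$. On $[0,2]$, the function $e^{z/\ell}/F(z)$ and its first four derivatives are bounded uniformly in $\ell\ge1$. Hence $p_\tau$ is a cubic in $z$ with bounded coefficients, and $|W-1|\le C|z-\ell\tau|^4$ for $z\le2$.

For both filters, $e^{-\lambda}F(z)\le C(1+z)^{-4}$ on $z\ge0$. This gives the first bound in (5). It also gives the second for $z>2$, where $|z-\ell\tau|\ge1$.

The power series of $(\sin x/x)^8$ is dominated coefficientwise by that of $\cosh^8x$, and hence by that of $\cosh 8x$. So the $n$th coefficient of $F$ has size at most $64^n/(n!)^2$. Multiplying by the cubic and using (3) gives
$$
|w_\tau(n)|\le C(C\ell)^n/n! .
$$
In particular $(n+1)^2w_\tau(n)^2\le\Theta$ for all $n$, so $V\le\Theta$. The other two bounds follow by inserting these estimates into $V(\lambda)=\lambda\,\mathbb E[(N+1)w_\tau(N)^2]$. ∎

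The next lemma controls the pilot.

**Lemma 8.** *In the oblivious model, $\|\int\zeta^r\|_2\le C(\Delta^r+\epsilon)$ for $r=2,3,4$.*

*Proof.* For large $T$, $\Pi_{j_0}f$ lies in the convex set defining the pilot. Projection onto that set is a contraction. By equivalence of norms on polynomials,
$$
\zeta_Q\le C\Delta+C\sup_Q\big|\Pi_{j_0}(\mathcal N^0/b-f)\big| .
$$
Suppose $K_0\xi(Q)\le1$. Each coefficient $K_0\int_Q\psi_{Q,\alpha}\,d(\mathcal N_a^0/b-P_a)$ has mean $O(K_0\xi(Q))$. Since $bP_a'(Q)\le CT/K_0$, Rosenthal's inequality bounds the $L^8$ norm of its centered part by $C\sqrt{K_0/T}\le C\Delta$. If $K_0\xi(Q)>1$, use $\zeta_Q\le C$. In both cases,
$$
\|\zeta_Q\|_8^r\le C\big(\Delta^r+K_0\xi(Q)\big).
$$
Average over $Q$ and apply Minkowski's inequality. ∎

**Approximation error.** Homogeneity of $\varphi$ gives $\varphi(h)=\nabla\varphi(h)\cdot h$. Taylor's theorem then yields
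$$
G=\int\nabla\varphi(h)\cdot f+\frac12\int\nabla^2\varphi(h)[e,e]+\frac16\int\nabla^3\varphi(h)[e,e,e]+O\Big(\int\zeta^4\Big). \tag{7}
$$
The first integral differs from $\mathbb E_hU^{(1)}$ by $O(\epsilon)$.

For $j\ge j_0$ we have $\Pi_jh=h$. So $\rho_j=e-\Pi_je=f-\Pi_jf$ is bounded by $C\delta_j$. Expanding $e=\Pi_je+\rho_j$ gives
$$
\begin{aligned}
\int\nabla^2\varphi(h)[e,e]-U_j^{(2)}(e,e)&=\int\nabla^2\varphi(h)[\rho_j,\rho_j],\\
\int\nabla^3\varphi(h)[e,e,e]-U_{j'}^{(3)}(e,e,e)&=\int\nabla^3\varphi(h)[3\Pi_{j'}e+\rho_{j'},\rho_{j'},\rho_{j'}].
\end{aligned} \tag{8}
$$
The first line is $O(\delta_j^2)$. Since $\delta_{j'}^2\le\Delta\delta_j$, the second is at most $C\int\zeta\Delta\delta_j\le C(\delta_j^2+\int\zeta^4)$ in size.

**Effect of filtering and corruption.** Consider either form. Let $q\in\{2,3\}$ be its order and $k$ the number of its cells. Expanding the projections writes the form as $\sum_IU_I$. Each $U_I$ is a sum of at most $C$ products
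$$
k^{q-1}\prod_{i=1}^q\int_Iv_i\cdot d\mu^i,\qquad |v_i|\le C. \tag{9}
$$
The functions $v_i$ depend on the data only through $h|_I$. By $(\mathcal A.3)$, this dependence is Lipschitz in the supremum norm.

Here $k\ge K_1$, so the cells of the form are also those of its filter. Call $I$ *light* if $\xi(I)\le1/k$, and *heavy* otherwise. Let $\bar f=\mathbb E_h\nu^i$ be the mean filtered measure. Conditioning on the cell count gives
$$
\bar f_a=W(\lambda)P_a'\ \text{ on }I,\qquad \lambda=bP_a'(I).
$$
The first bound in (5) gives $|\bar f|(I)\le C/K_1$. Also $\ell|\lambda-\tau|\le k\xi(I)+\zeta$, because $\ell b\le k$. Write $\bar f_a-P_a=W(P_a'-P_a)+(W-1)P_a$ and use (5) again. We obtain
$$
d_I:=|\bar f-f|(I)\le C\min\big\{1/K_1,\ \xi(I)+\zeta^4/k\big\}.
$$

The batches are independent, so the conditional mean of the cell term is $U_I(\bar f-h,\dots,\bar f-h)$. By (9) and $|e|(I)\le C/k$, it differs from $U_I(e,\dots,e)$ by at most
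$$
C\,d_I(1+kd_I)^{q-1}.
$$
On a light cell this is at most $C(\xi(I)+\zeta^4/k)$. On a heavy cell $d_I\le C\xi(I)$, so it is at most $C\xi(I)(k/K_1)^{q-1}$. The sum over cells is therefore at most
$$
C\int\zeta^4+C\epsilon(k/K_1)^{q-1}.
$$
Finally, the definition of $j'$ gives
$$
k_{j'}^2\le C(k_jK_0+K_1^2), \tag{10}
$$
so $(k_{j'}/K_1)^2\le Ck_j/K_1$. Together with (7), (8) and Lemma 8, this proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3

Since $\sigma<1/4$, each of $T/K_0$, $\delta_J^{-2}$ and $T\delta_J^4$ grows as a positive power of $T$. For the soft filter $\Theta=CT^{Cc_*}$, with absolute constants. We can therefore fix $c_*$ so small that
$$
\Theta^3K_0\le CT,\qquad \Theta^3\ell\,\delta_J^2\le C,\qquad \frac{\Theta^3\ell^4}T\le\frac{C\delta_J^4}{\log^2T}. \tag{11}
$$
These inequalities also hold for the hard filter.

Given $h$, the cell terms of either form are independent. By (9), its conditional variance is at most
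$$
Ck^{2q-2}\sum_I\big(\mathbb E_h\,|\hat e^{\,1}|(I)^2\big)^q .
$$
Moreover,
$$
\mathbb E_h\,|\hat e^{\,1}|(I)^2\le \frac C{k^2}+\frac C{T^2}\sum_{a=1}^2V(bP_a'(I)).
$$

Let $\Theta_k=1$ if $k\ge T\ell^2$, and $\Theta_k=\Theta$ otherwise. On a light cell, $bP_a'(I)\le CT/k$, so (6) bounds the last display by $C\Theta_k/(kT)$. On a heavy cell, $bP_a'(I)\le CT\xi(I)$ and $T/k\le\min\{1,T\xi(I)\}$. There the bound is $C\Theta\min\{1,T\xi(I)\}/T^2$. Summing, the variance of the form is at most
$$
C\Theta_k^q\,\frac{k^{q-1}}{T^q}+C\Theta^q\,\frac{\epsilon k^{2q-2}}{T^{2q-1}} .
$$

Apply this with $(q,k)=(2,k_j)$ and $(3,k_{j'})$. Use (10), the first inequality in (11), and $\mathbb V_hU^{(1)}\le C/T\le Ck_j/T^2$. The result is
$$
\mathbb V_h\hat G_j\le C\Big(\frac{k_j}{T^2}+\frac{\Theta^3\ell^4}T+\frac{\Theta^3\epsilon k_j^2}{T^3}\Big).
$$
The middle term is controlled by (11). The last term factors as
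$$
\frac{\epsilon k_j}{\ell T}\cdot\frac{\sqrt{k_j}}T\cdot\frac{\Theta^3\ell\sqrt{k_j}}T .
$$
Its third factor is bounded by (11), since $\sqrt{k_j}/T\le\delta_J^2$. Now use $2xy\le x^2+y^2$ and $K_1\asymp\ell T$. ∎

## Appendix C: Proof of Theorem 4

The hard weights vanish on cells with more than four points. They are bounded and Lipschitz in $\tau\in[0,1]$. Each cell of the filter therefore has filtered variation at most $C/T$, for any data and any pilot.

Consider a form of order $q$ with $k$ cells, and put $\kappa=\max\{1,k/T\}$. Since $K_1\asymp T$, each of its cells satisfies
$$
k\,|\hat e^{\,i}|(I)\le C\kappa. \tag{12}
$$

First change only the pilot batch. Suppose $m_Q$ edits fall in $Q\in\mathcal D_{j_0}$. Since projection is a contraction, the pilot moves on $Q$ by at most $D_Q=CK_0m_Q/T$ in the supremum norm. The weights and the functions $v_i$ in (9) then move by at most $CD_Q$.

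The other batches are still the original ones. Hence $|\hat e^{\,i}|(Q)\le CB/K_0$, and $\hat e^{\,i}$ changes on $Q$ by at most $CD_QB/K_0$ in variation. Replace the factors in (9) one at a time, bounding the others by (12). The form changes by at most
$$
C\kappa^{q-1}\sum_QD_QB/K_0\le C\kappa^{q-1}Bm/T .
$$
The linear term changes by at most $C\sum_QD_Q\,n(Q)/T\le CBm/T$.

Now keep the new pilot fixed and make the remaining edits. An insertion or deletion affects one cell of the filter, so it changes $\hat e^{\,i}$ by at most $C/T$ in variation. By (9) and (12), the form changes by at most $C\kappa^{q-1}/T$. A replacement changes $U^{(1)}$ by at most $C/T$.

For both forms $\kappa^{q-1}\le C\max\{1,k_j/T\}$, by (10) in the cubic case. This proves the theorem. ∎

## Appendix D: Proof of Theorem 5

For correct samples, $\|B\|_4\le C$. Indeed, $\mathbb E\,n(Q)\le2c_+T/K_0$, so Chernoff's inequality gives $\Pr(B>C)\le K_0e^{-cT/K_0}$, while $B\le1+2K_0$ always.

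**Parts (a) and (b) for $s<d/4$.** Note that $\Delta^4\le C\delta_J^2/\log T$. In the oblivious model, Theorems 2 and 3 give $\mathcal C.1$ and $\mathcal C.2$ with
$$
\beta_j=C_0\delta_j^2,\qquad v_j=C\Big(\frac{\sqrt{k_j}}T+\frac{\epsilon k_j}{K_1}+\frac{\delta_J^2}{\log T}\Big).
$$
In the adversarial model, apply those theorems to the correct samples and then apply Theorem 4 with $m\le C\epsilon T$. This gives the same conditions, with $K_1\asymp T$.

There are $O(\log T)$ levels. Theorem 1 therefore yields, for every $j_1\le i\le J$,
$$
\|\hat G-G\|_2\le C\big(\delta_J^2+\delta_i^2+\epsilon k_i/K_1\big).
$$
Choose the largest such $i$ with $\epsilon k_i/K_1\le\delta_i^2$.

- If no such $i$ exists, take $i=j_1$. The bound is $C(\delta_J^2+\epsilon)$.
- If $i=J$, the bound is $C\delta_J^2$.
- Otherwise $k_i^{1+2\sigma}\asymp K_1/\epsilon$, and the bound is $C(\epsilon/K_1)^{2\sigma/(1+2\sigma)}$.

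Since $K_1\asymp\ell T$, both parts follow.

**Parts (a), (b) and (d) for $s\ge d/4$.** Start with correct samples. By (5), the mean filtered density satisfies $|\bar f-f|\le C\zeta^4$ pointwise. Stop (7) at the quadratic term and use (8) and (9). This gives
$$
|\mathbb E_h\hat G_J-G|\le C\Big(\delta_J^2+\int\zeta^3\Big).
$$

Here $k_J\le T<K_1$. For $I\in\mathcal D_J$ and $|v|\le C$, the integral $\int_Iv\cdot d\hat e_J^{\,i}$ has conditional mean $O(\zeta/k_J)$. It is a sum of $K_1/k_J$ independent terms of size $O(1/T)$, so its variance is $O(1/(k_JT))$. By (9),
$$
\mathbb V_hU_J^{(2)}\le C\Big(\frac1{k_J}\int\zeta^4+\frac{k_J}{T^2}\Big).
$$
The expectation of this bound is at most $Ck_J/T^2$, by Lemma 8 and $\Delta^2\le Ck_J/T$.

Replacing $h$ by $f$ in $U^{(1)}-\mathbb E_hU^{(1)}$ gives $(2/T)\sum_{t>T/2}\Psi_t$. The difference is conditionally centered, with variance at most $C\int\zeta^2/T$. After averaging the two runs,
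$$
\Big\|\hat G-G-\frac1T\sum_t\Psi_t\Big\|_2\le C\big(\delta_J^2+\Delta^3+\Delta T^{-1/2}\big). \tag{13}
$$
The right side is $O(T^{-1/2})$ for $s\ge d/4$ and $o(T^{-1/2})$ for $s>d/4$. By Theorem 4, an adversary adds at most $C\epsilon B$. This proves (a) and (d).

For (b), couple each observed point with a correct point so that they differ with probability at most $\epsilon$. Do this independently for all points. The number $M$ of differences satisfies $\|M\|_4\le C(\epsilon T+1)$. Theorem 4 and Hölder's inequality bound the added root MSE by $C(\epsilon+1/T)$.

**Part (c).** We use the following consequence of McDiarmid's inequality [23]. In a product of $n$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $\sqrt{n\log 2/2}+\sqrt{nx/2}$ with probability at most $e^{-x}$.

By (13), the bound on $B$, and Chebyshev's inequality, there is a fixed vector of batch lengths, all within $C\sqrt T$ of $b$, with the following property. For these lengths, the set $\mathcal G$ of data sets satisfying $B\le C$ and $|\hat G-G|\le CT^{-1/2}$ has probability at least $1/2$.

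Let $1\le t\le cT$. With probability at least $1-e^{-t}$, the correct data lie within Hamming distance $C\sqrt{Tt}$ of $\mathcal G$, and all actual batch lengths lie within $C\sqrt{Tt}$ of $b$. For small $c$, these batches fit. The observed input is then obtained from a member of $\mathcal G$, with the fixed lengths, by at most $C(\sqrt{Tt}+\epsilon T)$ edits. Theorem 4 proves (c) in this range.

For $t>cT$, it suffices that $|\hat G|\le C$ always, which follows from (9) and (12). ∎

## Appendix E: Proof of Theorem 6

We use Le Cam's method in the following form. Suppose two priors induce laws of the observed data within total variation $1/2$. Suppose that, with probability at least $9/10$ under each prior, the instance belongs to the model and satisfies $G=G_0$ under the first prior and $|G-G_0|\ge a$ under the second. Then the minimax root MSE is at least $ca$. Indeed, the two error probabilities of the test $|\hat G-G_0|\ge a/2$ sum to at least $1/2$. So on some instance in the model, the error is at least $a/2$ with probability at least $3/20$.

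Throughout, $f_2\equiv1$ and its sample is uncorrupted. Fix a smooth $u\not\equiv0$, supported in the open cube, with $\int u=0$ and $|u|\le1$. Put $\Gamma(t)=\int g(1+tu)$. Then
$$
\Gamma'(t)=t\,g''(1)\int u^2+o(t).
$$
Hence there is a small $t_0$ such that $|\Gamma'|\ge c$ on $[t_0/2,t_0]$. Also, for $0<|t|\le t_0$, the difference $\Gamma(t)-g(1)$ has a fixed sign and size at least $ct^2$.

**1. The terms $T^{-1/2}$ and $\epsilon$.** Compare $f_1=1+tu$ and $f_1=1+t'u$, with $t,t'\in[t_0/2,t_0]$. The KL divergence between the samples is at most $CT(t-t')^2$. Taking $t'-t=cT^{-1/2}$ gives the first term. If $t'-t=c\epsilon$, then
$$
(1-\epsilon)(1+tu)+\epsilon\{1+c(1-\epsilon)u\}=(1-\epsilon)(1+t'u)+\epsilon .
$$
The two Huber mixtures coincide, which gives the second term.

In the adversarial model, couple these two correct samples so that they differ in at most $c\epsilon T$ places on average. Under one hypothesis, the adversary draws the coupled sample and substitutes it whenever the budget permits. By Markov's inequality, the observed laws are within total variation $c$.

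**2. The term $T^{-4s/(4s+d)}$.** For a level with $k$ cells, let $u_I$ be the copy of $u$ rescaled to $I$, with the same height. Put $\delta=c_0k^{-\sigma}$, where $c_0$ is a small constant. Every density
$$
f_1=1+\delta\sum_I\theta_Iu_I,\qquad\theta_I\in\{-1,0,1\}, \tag{14}
$$
satisfies $(\mathcal A.1)$–$(\mathcal A.2)$. If a fraction $x$ of the $\theta_I$ is nonzero, then $|G-g(1)|\ge cx\delta^2$.

Compare $f_1\equiv1$ with (14) under independent uniform signs. The cell labels of the $T$ points have the same law under both hypotheses. Given the labels, the positions in different cells are independent. In a cell with $n$ points, the $\chi^2$ divergence of the mixture from the uniform law is
$$
\tfrac12\{(1+y)^n+(1-y)^n\}-1,\qquad y=\delta^2\int u^2 .
$$
It vanishes for $n\le1$ and is at most $\cosh(n\delta^2)-1$. The KL divergence is thus at most $\tfrac12n^2\delta^4\mathbf 1_{\{n\ge2\}}$. By Pinsker's inequality, the total variation is at most $\tfrac12n\delta^2\mathbf 1_{\{n\ge2\}}$.

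The cell counts satisfy $\mathbb E\sum_In_I(n_I-1)\le T^2/k$. So the KL divergence between the full samples is at most $T^2\delta^4/k$. Take the smallest level with $k^{1+4\sigma}\ge T^2$. The divergence is then at most $c_0^4$, and $\delta^2\asymp T^{-4s/(4s+d)}$.

**3. The last term in the adversarial model.** Let $\epsilon>0$. Use the same two hypotheses and the same cell labels, and couple the positions optimally in each cell. The expected number of differing points is at most
$$
\mathbb E\sum_In_I\cdot\tfrac12n_I\delta^2\mathbf 1_{\{n_I\ge2\}}\le T^2\delta^2/k .
$$
At the smallest level with $k^{1+2\sigma}\ge T/\epsilon$, this is at most $c_0^2\epsilon T$. The adversary from Step 1 makes the observed laws $c_0^2$-close. This gives the lower bound $c\delta^2\asymp(\epsilon/T)^{2s/(2s+d)}$.

**4. The last term in Huber's model.** Take the smallest level with $k^{1+2\sigma}\ge T\log T/\epsilon$. We must prove the lower bound $c\delta^2$. Steps 1 and 2 already give it if $\delta^2\le\epsilon$ or $k\ge T^2$, so assume neither holds. Put
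$$
D=\lceil3\log_2T\rceil,\qquad A=\delta^2/\epsilon^2 .
$$
Then $A\geq\epsilon A>1$.

*Two laws with equal moments.* Let $z_1,\dots,z_D$ be the extremal points of the Chebyshev polynomial of degree $D-1$, rescaled to $[A,AD^2]$. Lagrange interpolation gives numbers $\gamma_i$ such that
$$
R(1)=\sum_i\gamma_iR(z_i)\quad\text{for every polynomial }R\text{ of degree less than }D. \tag{15}
$$
Since $1$ lies outside the interval, the $\gamma_i$ alternate in sign. So $\sum|\gamma_i|$ is the absolute value of the rescaled Chebyshev polynomial at $1$. In the coordinate of $[-1,1]$, this point has absolute value at most $x=(D^2+1)/(D^2-1)$. Consequently
$$
\sum_i|\gamma_i|\le\big(x+\sqrt{x^2-1}\big)^{D-1}=\Big(\frac{D+1}{D-1}\Big)^{D-1}<8 .
$$

Write $\gamma_i^\pm$ for the positive and negative parts. Let $\pi_0$ put mass $\gamma_i^+/(200z_i)$ at each $z_i$. Let $\pi_1$ put mass $\gamma_i^-/(200z_i)$ at each $z_i$ and mass $1/200$ at $1$. Complete both to probability measures with an atom at $0$. By (15), their moments agree through order $D$. Their common mean is at most $1/25$.

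*The priors.* Under hypothesis $i\in\{0,1\}$, draw independent $z_I\sim\pi_i$ and independent uniform signs $\theta_I$. Define, on each cell $I$,
$$
f_1=1+\delta\,\mathbf 1_{\{z_I=1\}}\theta_Iu_I,\qquad
\omega=\epsilon z_I+\delta\sqrt{z_I}\,\mathbf 1_{\{z_I\ge A\}}\theta_Iu_I .
$$
The function $\omega$ is nonnegative, because $\delta\sqrt z\le\epsilon z$ for $z\ge A$. By Markov's inequality, $\int\omega\le\epsilon$ with probability at least $24/25$. On that event, $(f_1+\omega)/(1+\int\omega)$ is a Huber contamination of $f_1$ at level $\epsilon$.

Under hypothesis $0$, $f_1\equiv1$. Under hypothesis $1$, at least $k/400$ cells have $z_I=1$, with probability tending to one. In that case $|G-g(1)|\ge c\delta^2$.

*The observed laws.* Consider a Poisson process of intensity $2T(f_1+\omega)$. For every possible value of $z_I$,
$$
f_1+\omega=1+\epsilon z_I+\theta_I\delta\sqrt{z_I}\,u_I\quad\text{on }I .
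$$
Put $\lambda=2T/k$. Given $(z_I,\theta_I)=(z,\theta)$, the density of seeing $n$ points at $x_1,\dots,x_n\in I$, relative to the uniform law on $I^n$, is
$$
\sum_{r\ge0}\frac{\lambda^n\{-\lambda(1+\epsilon z)\}^r}{n!\,r!}\prod_{i=1}^n\big\{1+\epsilon z+\theta\delta\sqrt z\,u_I(x_i)\big\}.
$$
Averaging over $\theta$ removes the odd powers of $\sqrt z$. The $(n,r)$ term becomes a polynomial in $z$ of degree at most $n+r$. All terms with $n+r\le D$ therefore have the same mean under $\pi_0$ and $\pi_1$.

Both $1+\epsilon z$ and each factor of the product are at most $3\epsilon AD^2$. By the choice of $k$,
$$
\Lambda:=3\lambda\epsilon AD^2=\frac{6T\delta^2D^2}{k\epsilon}\le\frac{6c_0^2D^2}{\log T}.
$$
For small $c_0$, this is at most $D/12$. The total variation in one cell is then at most
$$
\sum_{n+r>D}\frac{\Lambda^{n+r}}{n!\,r!}=\sum_{m>D}\frac{(2\Lambda)^m}{m!}\le\sum_{m>D}2^{-m}\le T^{-3}.
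$$
The cells are independent and $k<T^2$, so the two mixtures of processes are within total variation $1/T$.

Each process has at least $T$ points, except with probability $e^{-cT}$. Given the parameters, $T$ of its points chosen in random order are i.i.d. with density $(f_1+\omega)/(1+\int\omega)$. The two laws of the observed sample are therefore within total variation $1/T+2e^{-cT}$. Le Cam's method gives the lower bound
$$
c\delta^2\asymp\Big(\frac{\epsilon}{T\log T}\Big)^{\frac{2s}{2s+d}} .
$$
Combining the four steps proves the theorem. ∎
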